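\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\tg}{\mathbf{t}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Map-Independent Gains for Averaged Newton-Based Extremum Seeking under Delay: A Dimension Dichotomy and a Safe Redesign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-based extremum seeking can be tuned locally without knowledge of the Hessian. This work determines when that property holds globally under a constant measurement delay $D$. The analysis concerns the standard loop, with low-pass and Riccati filters and without a predictor or rate limit, in the averaged limit of fast and small probing. With one parameter, gains that depend on $D$ alone give global asymptotic stability for every strongly convex map. With two or more parameters, no such gains exist: for all gains and every $D>0$, some $C^3$ strongly convex map with bounded Hessian produces an unbounded solution. For maps with condition number at most $\kappa$, the adaptation gain $k$ is globally stabilizing in all dimensions and for all filter bandwidths exactly when $kD\kappa\le1$. A redesign with a scalar Riccati filter, driven by the trace of the Hessian estimate, recovers map-independent gains in every dimension, under conservative gain conditions. Given an unknown concave barrier with a known Lipschitz constant and a strictly safe start from rest, the averaged redesign satisfies a control barrier inequality from the initial time and converges to the logarithmic-barrier minimizer. With restarts, its exponential rate is independent of the Hessian.
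\end{abstract}

\section{Introduction}

Extremum seeking (ES) minimizes an unknown map by probing it and demodulating the output \cite{KW}. The Newton-based loop of Ghaffari, Krsti\'c and Ne\v{s}i\'c \cite{GKN} inverts a Hessian estimate through a Riccati filter, so that its local dynamics do not depend on the unknown curvature. Nonlocal delay-free analyses appear in \cite{MKN,MNK}. Predictor feedback compensates long delays for locally quadratic maps \cite{OK,OKT,SPO}. For predictor-free gradient ES, delay bounds are given in \cite{LZS,JFY}, where the admissible gains depend on bounds on the map.

Safe ES with an unknown barrier has been treated without delay through safety filters \cite{WKS} and logarithmic barriers \cite{WMN}. Ghaffari and Oliveira \cite{GO} combined a Newton-based loop, an unknown barrier and the delayed measurements
\begin{equation}\label{plant}
y(t)=\ell(\theta(t-D)),\qquad z(t)=h(\theta(t-D)).
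\end{equation}
They seek guarantees over the whole admissible set of a nonquadratic strongly convex map. Their guarantees assume that the estimation and prediction errors are small after a transient, and the size of these errors depends on the unknown maps.

This leaves a basic question: \emph{can the gains of a Newton-based loop be chosen from the delay alone, so that they work globally for every strongly convex map?} Linearization suggests that they can, because the Hessian cancels. The works above do not decide the question. The present work answers it for the standard predictor-free loop, and makes four contributions.

\begin{enumerate}
\item[\textbf{(a)}] \emph{An exact global criterion.}

The averaged loop is globally asymptotically stable, in all dimensions, for all filter bandwidths and for all maps with condition number at most $\kappa$, if and only if $kD\kappa\le1$ (Theorem~\ref{T1}). For $D=0$, all positive gains work for all strongly convex maps.

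\item[\textbf{(b)}] \emph{No map-independent gains for two or more parameters.}

For all gains and every $D>0$, a planar strongly convex map with bounded Hessian makes a solution of the averaged loop diverge (Theorem~\ref{T2}). The Hessian-independent local delay margin therefore has no global counterpart.

\item[\textbf{(c)}] \emph{Map-independent gains for one parameter, and for a redesign in every dimension.}

If the gradient is normalized by the filtered trace of the Hessian, explicit gains depending only on $D$ work for every strongly convex map (Theorem~\ref{T3}). For one parameter this is the standard loop. Thus the scale of the Hessian can be adapted continuously under delay, whereas adapting its shape with the Riccati filter fails.

\item[\textbf{(d)}] \emph{Safety from the initial time, and a Hessian-independent rate.}

For a concave barrier with a known Lipschitz constant, one extra filter input keeps the averaged redesign safe when it starts from rest at a strictly safe point. No bound on the objective or on any prediction error is needed. Updating the shape only after measured progress gives the asymptotic rate $k/n$ (Proposition~\ref{P4}).
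\end{enumerate}

Lemma~\ref{Lav} transfers the three theorems to the probing loop. As usual, the required probing amplitude and frequency depend on the maps and on the initial state.

Several tools have precedents in optimization. The energy in Section~\ref{s3} resembles the variable-mass energy used for adaptive momentum methods \cite{BB}. Counterexamples built from symmetric orbits or from derivatives prescribed along a path appear in \cite{GTD,Mas,BP}. The distance to the minimizer, combined with a step size of limited growth, is used without delay in \cite{MM}.

Section~\ref{s2} states the problem. Sections~\ref{s3}, \ref{s4} and \ref{s5} treat the exact criterion, the planar obstruction and the safe redesign. Section~\ref{s6} revisits the example of \cite{GO}, and Section~\ref{s7} concludes.

\section{Problem Statement and Assumptions}\label{s2}

\subsection{Preliminary Definitions and Notation}

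The Euclidean and induced norms are written $\|\cdot\|$, and $\preceq$ is the Loewner order. The letters $C$ and $c$ denote positive constants that may change between lines. Differential inequalities for nonsmooth functions refer to upper right derivatives. GAS means globally asymptotically stable.

\subsection{Delayed Static Map and Safety Constraint}

The delay $D\ge0$ in \eqref{plant} is constant and known.

\begin{assumption}\label{A1}
The map $\ell:\R^n\to\R$ is $C^3$, and $m_2I\preceq\nabla^2\ell\preceq M_2I$ with $0<m_2\le M_2\le\infty$. Its minimizer is $\theta^*$, its minimum is $\ell^*$, and its condition number is $M_2/m_2$.
\end{assumption}

The barrier is used only in Section~\ref{s5}.

\begin{assumption}\label{A2}
The map $h:\R^n\to\R$ is $C^3$ and concave, the set $\Theta_+=\{h>0\}$ is nonempty, and $\|\nabla h\|\le L_h$ on $\Theta_+$ for a known $L_h$.
\end{assumption}

\subsection{Newton-Based Loop and Its Average}

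Let $\theta=\hat\theta+S(t)$, where $S_i=a\sin\omega_it$ and $\omega_i=4^i\Omega$. The demodulation signals are
\[
M_i=\frac2a\sin\omega_it,\qquad N_{ii}=-\frac8{a^2}\cos2\omega_it,\qquad N_{ij}=-\frac4{a^2}\cos(\omega_i+\omega_j)t\quad(i\ne j).
\]
With $y^{\rm HP}$ the high-pass-filtered output, the standard loop is
\begin{equation}\label{loop}
\begin{aligned}
\dot{\hat\theta}&=-k\Gamma\hat G,&\dot{\hat G}&=\omega_l\big(M(t-D)y^{\rm HP}-\hat G\big),\\
\dot\Gamma&=\omega_r(\Gamma-\Gamma\hat H\Gamma),&\dot{\hat H}&=\omega_l\big(N(t-D)y^{\rm HP}-\hat H\big).
\end{aligned}
\end{equation}
The frequencies are nonresonant. Hence, on compact sets, the period averages of $M\ell(x+S)$ and $N\ell(x+S)$ equal $\nabla\ell(x)$ and $\nabla^2\ell(x)$ up to $O(a)$.

Set $x=\hat\theta$ and $(G,B,Q)(t)=(\hat G,\hat H,\Gamma^{-1})(t+D)$. Averaging and letting $a\to0$ gives the \emph{averaged loop}
\begin{equation}\label{model}
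\begin{gathered}
\dot x(t)=-ku(t-D),\qquad u=Q^{-1}G,\\
\dot G=\omega_l(\nabla\ell(x)-G),\qquad \dot B=\omega_l(\nabla^2\ell(x)-B),\qquad \dot Q=\omega_r(B-Q).
\end{gathered}
\end{equation}
An initial state consists of $x(0)$, $G(0)$, $B(0)\succeq0$, $Q(0)\succ0$ and a bounded, piecewise continuous history of $u$ on $[-D,0]$. Along every solution, $Q$ is bounded below by a positive multiple of $I$.

Let $\omega=\min\{\omega_l,\omega_r\}$ and $\bar\omega=\max\{\omega_l,\omega_r\}$. The impulse response from $\nabla^2\ell(x)$ to $Q$ is
\begin{equation}\label{mu}
\mu(t)=\omega_l\omega_r\,\e^{-\omega t}\int_0^t\e^{-(\bar\omega-\omega)s}\dif s\quad(t\ge0),\qquad \mu(t)=0\quad(t<0).
\end{equation}

The linearization of the $(x,G)$ equations has characteristic function $p_k$, where
\[
p_K(s)=s(s+\omega_l)+K\omega_l\e^{-sD}.
\]
There is one positive imaginary crossing frequency, and roots cross it from left to right as $D$ increases \cite{CvD}. The first crossing occurs at
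\begin{equation}\label{cross}
KD=\frac{\varphi}{\sin\varphi},\qquad\text{where}\quad\frac{\cos\varphi}{\sin^2\varphi}=\frac K{\omega_l},\quad 0<\varphi<\frac\pi2 .
\end{equation}
Below this value all roots are stable, and above it some root has positive real part. The value lies in $(1,\pi/2)$ and tends to $1$ as $\omega_l\to0$.

\begin{lemma}\label{Lav}
Fix a solution of \eqref{model} and a tolerance. For all small $a$ and then all large $\Omega$, the loop \eqref{loop} with the same, or sufficiently close, initial data stays within that tolerance of the solution on any given finite interval. If the solution converges to an asymptotically stable equilibrium, this holds on $[0,\infty)$.
\end{lemma}

\begin{proof}
This is the usual averaging argument \cite{HVL,MNK}. For fixed $a$, the right-hand side is locally Lipschitz and periodic in $\Omega t$. Its zero-mean part integrates to $O(1/\Omega)$ along bounded solutions on finite intervals. Its mean differs from \eqref{model} by $O(a)$ and does not involve the high-pass state. Gronwall's inequality gives the first claim, uniformly over initial data near the given ones or near the equilibrium.

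For the second claim, take a small ball about the equilibrium that the averaged flow maps, in some time $T$, into the ball of half the radius. Apply the first claim until this ball is reached, and then on successive intervals of length $T$.
\end{proof}

\section{Delayed Newton-Based ES with a Bounded Condition Number}\label{s3}

\subsection{Global Stability Analysis}

Write $g(t)=\nabla\ell(x(t))$ and $H(t)=\nabla^2\ell(x(t))$. The two Hessian filters can be interchanged: the matrix $P=Q+\dot Q/\omega_l$ satisfies
\[
\dot Q=\omega_l(P-Q),\qquad\dot P=\omega_r(H-P).
\]
Since $H\succeq m_2I$, it follows that $Q+P\succeq2(m_2-C\e^{-ct})I$.

Suppose that $kDM_2\le m_2$, with $DM_2:=0$ when $D=0$. Define
\[
V=\ell(x(t+D))-\ell^*+\frac k{2\omega_l}G^\top Q^{-1}G+\frac{k^2M_2}2\int_{t-D}^t(s-t+D)\|u(s)\|^2\dif s,
\]
omitting the integral when $D=0$. The first two terms have total derivative
\[
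-\frac k2u^\top(Q+P)u-ku^\top\big(g(t+D)-g(t)\big).
\]
The last term here equals $k^2\int_{t-D}^tu(t)^\top H(s+D)u(s)\dif s$, and
\[
2u(t)^\top H(s+D)u(s)\le M_2\|u(t)\|^2+M_2\|u(s)\|^2-m_2\|u(t)-u(s)\|^2 .
\]
Therefore
\begin{equation}\label{Vdot}
\dot V\le-k\big(m_2-kDM_2-C\e^{-ct}\big)\|u\|^2-\frac{k^2m_2}2\int_{t-D}^t\|u(t)-u(s)\|^2\dif s .
\end{equation}
Because $\|u\|^2\le CV$, this gives $V(t)\le CV(0)$, with $C$ uniform near the equilibrium. Hence the equilibrium is stable, all states are bounded, and $u$ is Lipschitz for $t\ge0$.

If $kDM_2<m_2$, then $u$ is square integrable, so $u\to0$. In the case of equality, the last term of \eqref{Vdot} is integrable, so the oscillation of $u$ on $[t-D,t]$ tends to zero. For each fixed $T$, one then has $x(t+D+T)-x(t+D)=-kTu(t)+o(1)$. Since $x$ is bounded and $T$ is arbitrary, again $u\to0$.

Thus $G=Qu\to0$. As $\ddot G$ is bounded, $\dot G\to0$. Hence $g\to0$ and $x\to\theta^*$, and $B$ and $Q$ converge to $\nabla^2\ell(\theta^*)$.

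\subsection{Sharpness}

Suppose that $p_{k\kappa}$ has a root with positive real part. For $\kappa=1$, a quadratic map gives a growing solution. For $\kappa>1$, the map below has a stiff plane that turns too quickly for the Riccati filter to follow.

Choose $M\in(1,\kappa)$ and an integer $d$ such that, with $q=1+(M-1)/d$, the function $p_{kM/q}$ has a root $s_0$ with $\operatorname{Re}s_0>0$. Note that $p_{k/q}(s_0)\ne0$. Identify $\R^{2d}$ with $\C^d$, and set
\[
v=d^{-1/2}(1,\dots,1)^\top,\quad A=I+(M-1)vv^*,\quad J=\operatorname{diag}(1,\dots,d),\quad U(\tau)=\e^{i\varepsilon\tau J}.
\]
Let $\tau(x)$ be smooth, constant near $0$, and equal to $\log\|x\|$ for $\|x\|\ge1/2$. Define
\[
\ell(x)=\tfrac12x^*U(\tau(x))AU(\tau(x))^*x .
\]
Uniformly in $x$, $\nabla^2\ell=UAU^*+O(\varepsilon)$. So the condition number is at most $\kappa$ for small $\varepsilon$.

For $s=\sigma+i\nu$ near $s_0$, put $Z=sI+i\varepsilon\sigma J$. Then $\e^{tZ}=\e^{\sigma t}Y(t)$, where $Y(t)=\e^{i\nu t}U(\sigma t)$ is unitary. Moreover, $\ell(\e^{tZ}x)=\e^{2\sigma t}\ell(x)$ for $\|x\|\ge1/2$ and $t\ge0$.

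Along $x(t)=\e^{tZ}x_0$ with $\|x_0\|=1$, the filters therefore admit the solutions $G=\e^{tZ}G_0$ and $Q=Y(t)Q_0Y(-t)$, where
\[
G_0=\omega_l(Z+\omega_lI)^{-1}\nabla\ell(x_0),\qquad Q_0=\int_0^\infty\mu(r)Y(-r)\nabla^2\ell(x_0)Y(r)\dif r .
\]
The corresponding $B$ is given by the same formula with the first-order kernel. With the history $u(t)=\e^{tZ}Q_0^{-1}G_0$, these functions solve \eqref{model} provided that
\begin{equation}\label{alg}
Z\e^{DZ}x_0+kQ_0^{-1}G_0=0 .
\end{equation}

Take $\omega_r=\varepsilon^2$. The off-diagonal entries of $U(-\sigma r)AU(\sigma r)$ oscillate at frequencies at least $\varepsilon\sigma$, so $\mu$ attenuates them to $O(\varepsilon)$. The diagonal entries equal $q$. Hence $Q_0=qI+O(\varepsilon)$, and also $\nabla\ell(x_0)=Ax_0+O(\varepsilon)$.

Write $x_0=(v+w)/\|v+w\|$ with $v^*w=0$. After multiplication by $\|v+w\|(s+\omega_l)\e^{-sD}$, equation \eqref{alg} becomes
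\[
p_{kM/q}(s)\,v+p_{k/q}(s)\,w+O(\varepsilon)=0,
\]
uniformly near $(s_0,0)$, with a continuous error term. The unperturbed map is holomorphic in $(s,w)$ and has an isolated zero at $(s_0,0)$, so its local Brouwer degree is positive. Consequently \eqref{alg} is solvable for small $\varepsilon$, and $\|x(t)\|=\e^{\sigma t}$.

Together with \eqref{cross}, the two subsections prove the following.

\begin{theorem}\label{T1}
Let $k>0$, $D\ge0$ and $1\le\kappa<\infty$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{A1}, if $D=0$ or $kDM_2\le m_2$, then \eqref{model} is GAS for all $\omega_l,\omega_r>0$.
\item[(ii)] If $kD\kappa$ exceeds the threshold \eqref{cross} for $K=k\kappa$ and a given $\omega_l$, there are $n$, $\omega_r$ and a $C^\infty$ map with condition number at most $\kappa$ for which \eqref{model} has an exponentially growing solution.
\end{enumerate}
Hence \eqref{model} is GAS for all $n$, all $\omega_l,\omega_r>0$ and all maps with condition number at most $\kappa$ if and only if $kD\kappa\le1$.
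\end{theorem}

\begin{remark}
Gradient ES needs the gain $k/m_2$ to guarantee the nominal rate $k$, and its stiffest mode is then governed by $p_{k\kappa}$. In the worst case over dimensions and Riccati bandwidths, Newton-based ES thus tolerates no more delay than that mode does.
\end{remark}

\section{Delayed Newton-Based ES with Map-Independent Gains}\label{s4}

Theorem~\ref{T1}(ii) uses many dimensions and a slow Riccati filter. This section shows that no choice of gains avoids divergence, even in the plane. Fix $n=2$ and arbitrary $k,\omega_l,\omega_r,D>0$. Let $R(x_1,x_2)=(-x_2,x_1)$, and let $e_1,e_2$ be the coordinate vectors.

The center will glide in a nearly level direction, accelerating as $Q$ decays. During the delay it overshoots onto a steeper face of the map. Curvature transverse to its path freezes it there and aims it along the new face. The motion then repeats at a larger scale.

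\subsection{Transverse Curvature as a Control Input}

Given a smooth base map $\ell_0$, consider \eqref{model} with gradient $\nabla\ell_0(x)$ and with the Hessian replaced by
\[
\nabla^2\ell_0(x)+\lambda(t)\nn\nn^\top,\qquad\tg=\dot x/\|\dot x\|,\quad\nn=R\tg,
\]
where $\lambda\ge0$ is a smooth control. Call a compact time interval \emph{simple} if, for every $t$ in it, $\dot x(t)\ne0$ and $x(s)\ne x(t)$ for all $s\neq t$. For paths on a finite horizon, this property is open in the $C^1$ topology.

\begin{lemma}\label{Lreal}
Suppose that a controlled trajectory tends to infinity. Suppose also that $\lambda$ is bounded and supported in the interiors of a locally finite family of disjoint simple intervals, on which $x$ is $C^4$. For every $\delta>0$, the trajectory solves \eqref{model} for a $C^3$ map $\ell$ with
\[
-\delta I\preceq\nabla^2\ell-\nabla^2\ell_0\preceq(\sup\lambda+\delta)I .
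\]
\end{lemma}

\begin{proof}
Choose a smooth, compactly supported $\psi$ with $\psi(d)=d^2/2$ near $0$ and $-\delta'\le\psi''\le1$. It is obtained by following the central peak of $\psi''$, on each side, by shallow negative and positive lobes that return $\psi$ and $\psi'$ to zero.

Near each arc, $(t,d)\mapsto x(t)+d\,\nn(t)$ is a $C^3$ coordinate system. In it, define $\phi=\lambda(t)\epsilon^2\psi(d/\epsilon)$. On the arc, $\nabla\phi=0$ and $\nabla^2\phi=\lambda\nn\nn^\top$. Everywhere,
\[
\nabla^2\phi=\lambda\psi''(d/\epsilon)\nabla d\,\nabla d^\top+O(\epsilon),\qquad\|\nabla d\|=1 .
\]
Choose $\delta'$ small, and choose $\epsilon$ separately for each arc so that the supports are disjoint, locally finite, and miss the rest of the trajectory. Adding all the functions $\phi$ to $\ell_0$ gives $\ell$.
\end{proof}

\subsection{Base Map}

Choose $0<\eta<\min\{1/2,\,1-\e^{-\omega D}\}$ and $\rho>\sqrt{2/\eta}$, so that $\rho>2$. For integers $j$, define
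\[
p_j=(\rho R)^j(-1/\rho,-1),\qquad f_j(x)=\rho^j\big(-(R^je_2)^\top x-(1-\eta)\rho^j\big).
\]
Then $p_1=(\rho,-1)$, $\nabla f_0=-e_2$, $\nabla f_1=\rho e_1$ and $f_{j+1}(\rho Rx)=\rho^2f_j(x)$.

On the segment $[p_0,p_1]$ one has $f_0=\eta$. The other functions, except $f_1$, are smaller there:
\[
f_{-1}\le\eta/\rho^2,\qquad f_{-2}<0,\qquad f_j\le2/\rho^2<\eta\ \ (j\le-3),\qquad f_j<0\ \ (j\ge2).
\]
On this segment, $f_1$ overtakes $f_0$ at $x_1=\rho-\eta(\rho-1/\rho)$. By the choice of $\eta$, this value exceeds
\[
\xi:=-1/\rho+\e^{-\omega D}(\rho+1/\rho).
\]

Let $F=\max\{0,f_0,f_1,\dots\}$, so that $0\le F\le\|x\|^2/2$ and $F=0$ near the origin. Identify $\R^2$ with $\C$, and let $\chi$ be a smooth probability density with mean $1$, supported near $1$. Set
\[
\tilde F(x)=\int F(\zeta x)\chi(\zeta)\dif\zeta,\qquad\ell_0=\tilde F+\frac m2\|x\|^2 .
\]
The function $\tilde F$ is convex. Substituting $y=\zeta x$ and differentiating the kernel shows that it is smooth with bounded Hessian.

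Let $\mathcal W$ be the closed $4r$-neighborhood of $[p_0,p_1]$ in the maximum norm, and let $\mathcal W_j=(\rho R)^j\mathcal W$. For small $r$ and small support of $\chi$, the following hold.
\begin{itemize}
\item In $\mathcal W$, $\tilde F=f_0$ where $x_1\le\xi+4r$, and $\tilde F=f_1$ within $4r$ of $p_1$.
\item Near $\mathcal W$, $\ell_0((\rho R)^jx)=\rho^{2j}\ell_0(x)$ for all $j\ge0$.
\item The sets $\mathcal W_i$ and $\mathcal W_j$ are disjoint if $|i-j|\ge2$, and $\mathcal W_{-1}\subset\{x_1<\xi-4r\}$.
\end{itemize}
The controlled dynamics in $\mathcal W_j$ and $\mathcal W_{j+1}$ are thus related by the \emph{similarity} that multiplies $x,G,u$ by $\rho R$ and conjugates $B,Q$ by $R$. It leaves $\lambda$ unchanged.

\subsection{One Stage of the Spiral}

Let $v=(1,\varepsilon)$, and fix $\Sigma\succ0$ with $\Sigma v=e_2$. Define $E=\dot Q+\omega(Q-mI)$, which is a function of $B$ and $Q$. Let $\mathcal K$ be the set of states with $B\succeq0$, $u(0)=Q^{-1}G$ and
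\begin{equation}\label{K}
\begin{gathered}
\|x-p_0\|_\infty\le r,\qquad\|Q-mI-\Sigma/\sigma\|\le m,\qquad\|E\|\le m,\qquad\|G-\nabla\ell_0(x)\|\le m,\\
-\frac r{kD}\le u_1\le0,\qquad|u_2|\le\frac r{kD},\qquad\operatorname{Lip}(u)\le1\qquad\text{on }[-D,0].
\end{gathered}
\end{equation}
The positive parameters $\varepsilon,\sigma,m$ are chosen small in this order. The set $\mathcal K$ is compact by the Arzel\`a--Ascoli theorem. It is nonempty: take $x=p_0$, the three differences involving $m$ equal to zero, and a constant history.

\begin{lemma}\label{Lstage}
For each state in $\mathcal K$ there are $T>0$ and a control, supported in the interiors of two disjoint simple intervals in $(4D,T)$, with these properties.
\begin{enumerate}
\item[(i)] The path stays in the interior of $\mathcal W$, with $\dot x_1(D)>0$ and $x_1(t)>x_1(D)$ for $t>D$. On the two intervals, $x_1>\xi-4r$ and $x_2<x_2(T)$.
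\item[(ii)] After the inverse similarity, the state at time $T$ satisfies \eqref{K} strictly.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: glide.} Start with $\lambda=0$. While $\tilde F=f_0$, the Hessian is $mI$, so $\dot E=-\bar\omega E$ and $\ddot G=\omega_l(m\dot x-\dot G)$. On time intervals of length independent of $m$, uniformly over $\mathcal K$,
\[
G=-e_2+O(m),\qquad Q=\sigma^{-1}\e^{-\omega t}\Sigma+O(m),\qquad u=-\sigma\e^{\omega t}v+O(m).
\]
Hence $x(t+D)=x(D)+(k\sigma/\omega)(\e^{\omega t}-1)v+O(m)$, where $\|x(D)-p_0\|_\infty\le2r$.

Define $t_f$ by $x_1(t_f+D)=\rho$, and put $\bar x=x(t_f+D)$. Then $t_f\to\infty$ as $\sigma\to0$, and
\begin{equation}\label{park}
|x_1(t_f)-\xi|\le3r,\qquad|\bar x_2+1|\le2r+3\rho\varepsilon .
\end{equation}
At time $t_f$ the center is still on the face $f_0$, but it is committed to reach $\bar x$ on the face $f_1$. Fix $\delta_0\in(0,D)$, independent of $m$, such that $x_1\le\xi+4r$ up to time $t_f+\delta_0$.

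The path has nonzero curvature at $t_f$. Indeed,
\[
Q\dot u=\omega G+mb,\qquad b=\dot G/m-\omega u-Eu/m .
\]
Since $\dot x_1\ge0$, one has $\dot G_1/m\ge-\omega_l\e^{-\omega_lt}$. Also $\|E\|/m\le\e^{-\bar\omega t}$. At $t=t_f-D$, both $-u_1$ and $\|u\|$ lie between positive constants independent of $\sigma$ and $m$. Therefore $b_1\ge c>0$ at that time if $\sigma$ is small, and $b$ stays bounded as $m\to0$. It follows that $\det(G,b)=b_1+O(m)\neq0$. So $\dot u$ is not parallel to $u$ at time $t_f-D$.

\emph{Step 2: freeze.} Use $\lambda=\Lambda(\chi_1+\chi_2)$ with $\Lambda$ large. The smooth pulse $\chi_1\ge0$ is positive exactly on $(t_f,t_f+\delta_1)$, with $\delta_1$ much smaller than $\delta_0$. The later pulse $\chi_2$ is chosen in Step~4. Decompose
\[
Q=Q_0+\Lambda Q_1+\Lambda Q_2,\qquad Q_i(t)=\int\mu(t-s)\chi_i(s)\nn\nn^\top(s)\dif s\quad(i=1,2).
\]
Here $Q_0\succ0$ is the response to the initial state and to $\nabla^2\ell_0$.

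The control does not affect the path before $t_f+D$. By the nonzero curvature, $Q_1(t)\succ0$ for $t>t_f$. As $\Lambda\to\infty$, $u$ therefore stays locally bounded and tends to zero for $t>t_f$. The path converges locally uniformly to the one that stops at $\bar x$ at time $t_f+D$. The gradient filter converges locally in $C^1$ to a limit $G^\infty$. Until the second pulse, $\Lambda u\to Q_1^{-1}G^\infty$ locally in $C^1$ for $t>t_f$.

Put $\bar\Sigma=R\Sigma R^\top$ and $\Sigma_i=\int\e^{\omega s}\chi_i\nn\nn^\top\dif s$. For small $m$ and $\delta_1$, the matrix $\Sigma_1$ is nearly a multiple of $(Rv)(Rv)^\top$. Scale $\chi_1$ up until $\bar\Sigma-\Sigma_1$ becomes singular. Then
\[
\bar\Sigma=\Sigma_1+\nu\nu^\top,
\]
where $\nu$ is close to $\bar\Sigma v/\sqrt{v^\top\bar\Sigma v}$. Since $v^\top\bar\Sigma Rv=v^\top Re_2=-1$, one has
\begin{equation}\label{signs}
\nu^\top v>0,\qquad\nu^\top Rv<0,
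\end{equation}
with margins independent of $m$ and $\delta_1$.

\emph{Step 3: a unique turning time.} The sign of $\nu^\top u$ is that of $\nu^\top\adj(Q)G$. In two dimensions the adjugate is linear and $\adj(\nn\nn^\top)=\tg\tg^\top$. Thus
\begin{equation}\label{adj}
\nu^\top\adj(Q_i)G=\int\mu(t-s)\chi_i(s)\,\big(\nu^\top\tg(s)\big)\big(\tg(s)^\top G(t)\big)\dif s .
\end{equation}
On the first pulse, $\tg$ is close to $v/\|v\|$. On $[0,t_f+\delta_0]$, $G$ is close to $-e_2$. There the contribution of $Q_0$ is negative and that of $Q_1$ is nonpositive, so $\nu^\top u<0$.

For later times, let $G^0$ be the gradient filter for $m=0$ along the straight glide that stops at $x_1=\rho$. By convexity, $v^\top\nabla\tilde F$ is nondecreasing along this path, from $-\varepsilon$ to $\rho$. Hence $v^\top G^0$ is constant at first and afterwards has positive derivative. It has one zero, which is simple, and it tends to $\rho$.

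Divide \eqref{adj}, with $i=1$ and $G=G^\infty$, by $\int\mu(t-s)\chi_1\dif s$. For small $m$ and $\delta_1$, the quotient is $C^1$-close to a positive multiple of $v^\top G^0$ on any fixed compact subinterval of $[t_f+\delta_0,\infty)$. For large $t$ it is bounded below by a positive constant, because $G^\infty$ is then near $\rho e_1$. These estimates are uniform over $\mathcal K$. The quotient therefore has exactly one zero $t_1$, and this zero is simple.

\emph{Step 4: aim.} At $t_2=t_1+D$, the limit of $\Lambda\dot x$ is nonzero and orthogonal to $\nu$. It is nonzero because $G^\infty$ is always close to the segment $[-e_2,\rho e_1]$. Center the pulse $\chi_2$ at $t_2$, give it a small width $\delta_2$, and normalize it by $\int\e^{\omega s}\chi_2\dif s=\|\nu\|^2$.

On this pulse, $\nu^\top\tg=O(\delta_2)$ in the limit $\Lambda\to\infty$. Hence, for small $\delta_2$ and then large $\Lambda$,
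\begin{equation}\label{shape}
\|\Sigma_1+\Sigma_2-\bar\Sigma\|<m\sigma/2 .
\end{equation}
By \eqref{mu}, $\e^{\omega t}\mu(t)$ is nondecreasing. So $\int\mu(t-s)\chi_2\dif s\le C\int\mu(t-s)\chi_1\dif s$, with $C$ independent of $t$ and $\delta_2$. In the limit $\Lambda\to\infty$, the term $i=2$ of \eqref{adj} is thus $O(\delta_2)$ times the term $i=1$, and it does not change the sign. For large $\Lambda$, on any fixed bounded interval, $\nu^\top u$ consequently changes sign only once, near $t_1$, from negative to positive.

\emph{Step 5: release.} Let $T$ be the large solution of $\Lambda\mu(T)=1/\sigma$. Then $T\to\infty$ as $\Lambda\to\infty$. While the center remains near $\bar x$, one has $Q_0-mI=O(\mu(t))$, uniformly in $\Lambda$. Also, $\mu(t-s)/\mu(t)\to\e^{\omega s}$ as $t\to\infty$.

Fix $t_3$ large, and then take $\Lambda$ large. By \eqref{shape}, for $t\in[t_3,T]$,
\[
Q-mI=\Lambda\mu(t)\big(\bar\Sigma+\Delta(t)\big),\qquad\|\Delta(t)\|<m\sigma,\qquad G=\rho e_1+O(m).
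\]
Since $\bar\Sigma^{-1}e_1=-Rv$, this gives
\begin{equation}\label{release}
u(t)=-\frac{\rho}{\Lambda\mu(t)}\big(Rv+O(m)\big).
\end{equation}
The displacement on $[t_f+D,t_3+D]$ tends to zero with $1/\Lambda$. By \eqref{release}, the remaining displacement is $O(\sigma)$, and it raises $x_2$ by at least $c\sigma$. These constants do not depend on $m$ or $\Lambda$. In particular, the center does remain near $\bar x$.

It remains to check the terminal state. The bound on $Q(T)$ in \eqref{K} holds strictly because $\|\Delta\|<m\sigma$. Next, $E(T)=O(\Lambda\e^{-\bar\omega T})$ tends to zero as $\Lambda\to\infty$, since $\e^{-\bar\omega t}=o(\mu(t))$. Also, $G-\nabla\ell_0(x)=O(m\sigma)+o(1)$ at time $T$. On $[T-D,T]$, both $u$ and $\dot u$ are $O(\sigma)$, and $u_2<0$.

The inverse similarity maps $x$ to $(x_2,-x_1)/\rho$. By \eqref{park}, the image of $x(T)$ is within $2r/\rho+3\varepsilon+O(\sigma)<r$ of $p_0$. This proves (ii), and the same estimates give (i).

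\emph{Step 6: simplicity.} The coordinate $x_1$ is nondecreasing up to $t_f+D$, with positive derivative on $[D,t_f+D]$. Afterwards it stays near $\rho$. So a small interval around the first pulse is simple.

By Step~4, \eqref{signs} and \eqref{release}, the function $\nu^\top x$ increases strictly on $[D,T]$ up to a time near $t_2$, and then decreases strictly. On a short interval $I$ about $t_2$, independent of $\delta_2$, the curve $\Lambda(x-x(t_2))$ converges in $C^1$ to an embedded arc. The $\nu$-component of this arc has a strict maximum at $t_2$.

For small $\delta_2$ and large $\Lambda$, the values of $\nu^\top x$ near the second pulse therefore exceed all its values on $[D,T]\setminus I$. The path on $[0,D]$ is far from $\bar x$. Hence a small interval around the second pulse is simple as well.
\end{proof}

\subsection{Divergence}

By continuous dependence, the control and the time $T$ of Lemma~\ref{Lstage} also work for nearby states of $\mathcal K$. Compactness shows that finitely many controls suffice, so they have a common bound. Applying the lemma repeatedly through the similarity produces a trajectory whose $j$th stage lies in $\mathcal W_j$. It tends to infinity.

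The pulse intervals are simple for the whole trajectory. Indeed, the pulse arcs of stage $j$ miss $\mathcal W_{j-1}$ and every $\mathcal W_i$ with $|i-j|\ge2$. In each stage, $x_1\ge x_1(0)$ by \eqref{K} and property (i). In the coordinates of stage $j$, stage $j+1$ therefore lies in $\{x_2\ge x_2(T)\}$, which also misses these arcs.

Solutions gain a derivative on each delay interval, so $x$ is $C^4$ on the pulses. Lemma~\ref{Lreal} with $\delta=m/2$ now supplies the map. For $n>2$, add a quadratic in the remaining coordinates and use block-diagonal initial data. This completes the proof of the next theorem.

\begin{theorem}\label{T2}
Let $n\ge2$, and let $k,\omega_l,\omega_r,D$ be any positive numbers. There is a map satisfying Assumption~\ref{A1} with $M_2<\infty$ for which \eqref{model} has a solution with $\|x(t)\|\to\infty$.
\end{theorem}

\begin{remark}
By Lemma~\ref{Lav}, the probing loop started from this one initial state leaves any given ball, for all small $a$ and then all large $\Omega$. Semiglobal practical stability therefore fails. No claim is made that the divergent initial states form an open set.
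\end{remark}

\section{Delayed Safe ES with Scalar Normalization}\label{s5}

\subsection{Design}

Fix a barrier weight $\beta>0$, and let $\Phi=\ell-\beta\log h$ on $\Theta_+$. Its minimizer $\theta_\beta$ satisfies $\nabla\ell=\beta\nabla h/h$. Convexity of $\ell$ and concavity of $h$ then give $\ell(\theta_\beta)\le\min_{h\ge0}\ell+\beta$.

In \eqref{loop}, demodulate $y-\beta\log z$ in place of $y$, and make $\Gamma$ scalar:
\[
\dot\Gamma=\omega_r\Gamma-\omega_r\Gamma^2\Big(\tr\hat H+\frac{L_h\|\hat G\|}z\Big).
\]
The averaged loop becomes
\begin{equation}\label{safe}
\begin{gathered}
\dot x(t)=-ku(t-D),\qquad u=G/q,\qquad w=L_h\|G\|/h(x),\\
\dot G=\omega_l(\nabla\Phi(x)-G),\qquad\dot b=\omega_l(\tr\nabla^2\Phi(x)-b),\qquad\dot q=\omega_r(b+w-q),
\end{gathered}
\end{equation}
with $b(0)\ge0$ and $q(0)>0$. Lemma~\ref{Lav} applies with the same proof.

The \emph{unconstrained case} is $h\equiv1$, $L_h=0$. For $n=1$ it coincides with \eqref{model}. A solution \emph{starts from rest} at $x_0\in\Theta_+$ if $x\equiv x_0$ for $t\le0$ and all filters are at their steady-state values for $t\le0$. This state is approached by holding the center fixed while the filters settle.

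The gains are required to satisfy
\begin{equation}\label{gains}
100k\le\omega_r,\qquad100\,\omega_r\le\omega_l,\qquad100\,\omega_rD\le1 .
\end{equation}
Rescale time so that $\omega_r=1$, and put $\gamma=k\e^D<1.011k$.

\subsection{Speed Envelope}

For $W_0\ge\sup_{[-D,0]}\|u\|$, define
\[
W(t)=\max\Big\{W_0\e^{-t},\ \max_{0\le s\le t}\e^{s-t}\|u(s)\|\Big\}.
\]
Then $\dot W\ge-W$ and $\|\dot x\|\le\gamma W$. Call $t$ a \emph{record} if $\|u(t)\|=W(t)$. At other times, $\dot W=-W$.

Write $\tau=\tr\nabla^2\Phi(x)$, so that $\|\nabla^2\Phi(x)\|\le\tau$. Differentiating the gradient filter and using \eqref{safe} gives
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\|\dot G\|&\le\omega_l\big(\gamma W\tau-\|\dot G\|\big),\\
\tfrac{\mathrm d}{\mathrm dt}\big[W(b+q)\big]&\ge W(\omega_l\tau-\omega_lb-2q)\ge\omega_l\big(W\tau-W(b+q)\big).
\end{align*}
By comparison, the bound
\begin{equation}\label{Gdot}
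\|\dot G\|\le\gamma W(b+q)
\end{equation}
holds for all $t\ge0$ if it holds at $t=0$. This is the case for large $W_0$. It is also the case from rest, with $W_0=\|u(0)\|$.

Since $\dot u=\dot G/q+(1-(b+w)/q)u$, the terms in $b$ have a nonpositive sum at a record. Therefore
\begin{equation}\label{Wdot}
\dot W\le\max\{-1,\ 1+\gamma-w/q\}\,W\qquad\text{at records.}
\end{equation}
In particular, $\dot W\le(1+\gamma)W$ at all times.

\subsection{Safety under Delay}

Start from rest with $W_0=\|u(0)\|$, and let $\Xi=L_hW/h(x)$. Initially $\Xi=w/q<1$. While $\Xi\le2$, one has $|\dot h|\le\gamma L_hW\le2\gamma h$.

Suppose that $\Xi$ first reaches $2$. If this time is a record, then $w/q=2$, and \eqref{Wdot} gives $\dot W\le(\gamma-1)W$. Otherwise $\dot W=-W$. Both bounds also hold, with arbitrarily small loss, just before this time. So $\Xi$ is decreasing there, at a relative rate close to or exceeding $1-3\gamma$, which is a contradiction. Hence the solution exists for all $t\ge0$, and
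\begin{equation}\label{cbf}
L_h\|\dot x\|\le3k\,h(x),\qquad\Big|\frac{\mathrm d}{\mathrm dt}h(x)\Big|\le3k\,h(x).
\end{equation}

\subsection{Global Convergence Analysis}

Consider a solution from rest, or any solution in the unconstrained case. Translate so that $\theta_\beta=0$ and $\Phi(0)=0$. The objective can increase by an arbitrary factor during one delay, so the analysis uses the distance to the minimizer.

Define auxiliary signals by
\[
\dot\Psi=\omega_l(\Phi(x)-\Psi),\qquad\dot\varrho=-\omega_l\varrho+G^\top\dot x,
\]
with $\Psi(0)=0$ and $\varrho(0)=\min_y\{\Phi(y)-G(0)^\top(y-x(0))\}$. Then $\Psi\ge0$. For fixed $y\in\Theta_+$, the quantity $\Psi+\varrho+G^\top(y-x)$ is the low-pass filter of $\Phi(x)+\nabla\Phi(x)^\top(y-x)$. This input and the initial value are at most $\Phi(y)$. Thus
\begin{equation}\label{minor}
\Phi(y)\ge\Psi+\varrho+G^\top(y-x)\qquad\text{for all }y\in\Theta_+ .
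\end{equation}

Now take $W_0$ large. Since $|G^\top\dot x|\le\gamma qW^2$ and $\frac{\mathrm d}{\mathrm dt}(qW^2)\ge-3qW^2$, comparison gives
\[
|\varrho|\le\frac{\gamma qW^2}{\omega_l-3}\le\frac{\gamma qW^2}{97}.
\]
Let $X(t)=x(t+D)$, so that $\dot X=-ku$ and $\|X-x\|\le\gamma DW$. Inequality \eqref{minor} with $y=0$ yields
\begin{equation}\label{dist}
\frac{\mathrm d}{\mathrm dt}\frac{\|X\|^2}2\le-k\frac\Psi q+k\gamma\Big(\frac1{97}+D\Big)W^2\le-k\frac\Psi q+0.021\,k^2W^2 .
\end{equation}

The positive term is paid for by a descent that precedes every record. Let $t\ge1$ be a record, and write $W(t)=U$ and $G(t)=q(t)U\hat u$ with $\|\hat u\|=1$. For $s\in[t-1,t]$,
\[
q(s)\le\e^{t-s}q(t),\qquad W(s)\le\e^{t-s}U,\qquad\int_{t-1}^t\e^{s-t}b(s)\dif s\le q(t).
\]
By \eqref{Gdot},
\[
\int_{t-1}^t\|\dot G\|\dif s\le\gamma\Big(\e^2+\frac{\e^2-1}2\Big)q(t)U\le0.11\,q(t)U .
\]
Hence $\hat u^\top u(s)\ge0.89\,\e^{s-t}U$ on $[t-1,t]$. For $s\in[t-0.99,t-0.5]$, it follows that
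\[
\hat u^\top\big(x(s)-x(t)\big)=k\int_{s-D}^{t-D}\hat u^\top u\ge0.89\,\e^{-D}(1-\e^{-1/2})\,kU\ge0.346\,kU .
\]
Apply \eqref{minor} at time $t$ with $y=x(s)$. This gives $\Phi(x(s))\ge0.335\,k\,q(t)U^2$. Since $\omega_l\ge100$, one gets $\Psi(s)\ge k\,q(t)U^2/3$ on $[t-0.9,t-0.5]$. Therefore
\begin{equation}\label{gain}
\int_{t-0.9}^{t-0.5}\frac\Psi q\dif s\ge\frac{kU^2}3\big(\e^{-0.5}-\e^{-0.9}\big)\ge0.066\,kU^2 .
\end{equation}

Let $t_1$ be the first record in $[1,\infty)$, and let $t_{i+1}$ be the first record in $[t_i+0.4,\infty)$. A missing record is read as $\infty$. After $t_i$, the envelope grows at rate at most $1+\gamma$ for a time $0.4$, and then decays at rate $1$ until $t_{i+1}$. So
\[
\int_{t_i}^{t_{i+1}}W^2\dif s\le1.75\,W(t_i)^2 .
\]
The intervals in \eqref{gain} for different $t_i$ do not overlap. Summing over $t_i\le T$ gives
\[
\int_0^TW^2\dif s\le C+\frac{27}k\int_0^T\frac\Psi q\dif s .
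\]
Since $0.021\cdot27<1$, integration of \eqref{dist} shows that $x$ is bounded and that $\Psi/q$ and $W^2$ are integrable. By \eqref{dist} again, $\|x(t)\|$ has a limit.

Next, $h(x(t))$ is bounded away from zero. This is trivial if $L_h=0$. Otherwise, concavity gives $h(x_0)\le h(x)+\|\nabla h(x)\|\,\|x_0-x\|$. So $\|\nabla h(x)\|\ge c$ at points of the bounded trajectory where $h$ is small. Abbreviate $h_t=h(x(t))$. By \eqref{cbf}, for $r\ge0$,
\[
\e^{-r}\le h_{t-r}/h_t\le\e^r,\qquad\|x(t-r)-x(t)\|\le Ch_t\e^r .
\]
The start from rest gives $G(t-D)=\int_0^\infty\omega_l\e^{-\omega_lr}\nabla\Phi(x(t-D-r))\dif r$. Inserting $\nabla\Phi=\nabla\ell-\beta\nabla h/h$ yields
\[
h_t\,\nabla h(x(t))^\top G(t-D)\le-\frac\beta2\|\nabla h(x(t))\|^2+Ch_t .
\]
Thus $h_t$ increases whenever it is below a fixed positive level, which proves the claim.

The trajectory now lies in a compact subset of $\Theta_+$, so $q$ and $\Psi$ are bounded. Hence $\Psi$ is integrable, and so is $\Phi(x)=\Psi+\dot\Psi/\omega_l$. The limit of $\|x(t)\|$ is therefore zero, and the filters converge.

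Finally, the linearized $(x,G)$ equations have modes $p_K$, where $K/k\in(0,1]$ ranges over the eigenvalues of $\nabla^2\Phi(\theta_\beta)$ divided by its trace. These modes are stable by \eqref{cross}. The states $b$ and $q$ enter those equations only at second order and are stable filters of locally Lipschitz inputs. So the equilibrium is locally exponentially stable. In the original time scale, the conclusions read as follows.

\begin{theorem}\label{T3}
Let Assumption~\ref{A1} and the gain conditions \eqref{gains} hold, in any dimension $n$.
\begin{enumerate}
\item[(i)] In the unconstrained case, \eqref{safe} is GAS. In particular, the standard loop \eqref{model} is GAS when $n=1$.
\item[(ii)] Under Assumption~\ref{A2}, every solution of \eqref{safe} that starts from rest in $\Theta_+$ satisfies $\frac{\mathrm d}{\mathrm dt}h(x)\ge-3k\,h(x)$ for all $t\ge0$. It stays in a compact subset of $\Theta_+$ and converges to the locally exponentially stable equilibrium with $x=\theta_\beta$.
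\end{enumerate}
Combined with Theorem~\ref{T2}: for a given $D>0$, gains that make \eqref{model} GAS for every map satisfying Assumption~\ref{A1} exist if and only if $n=1$.
\end{theorem}

By Lemma~\ref{Lav}, for small $a$ and then large $\Omega$, the probed parameter $\theta(t)$ in case (ii) also satisfies $h(\theta(t))>0$ for all $t\ge0$. It ultimately lies in any prescribed neighborhood of $\theta_\beta$.

\subsection{Recovering a Hessian-Independent Rate}

The local rate of \eqref{safe} depends on the shape of the Hessian. This dependence can be removed by updating the shape after measured progress. The following procedure is stated for the averaged system, in which the demodulators report $\nabla\Phi$ and $\nabla^2\Phi$ at the delayed center.

Phase $j\ge1$ starts from rest at a point $x_j$. With $A_j=\nabla^2\Phi(x_j)$, it runs \eqref{safe} in the coordinates $A_j^{1/2}x$, using the Lipschitz bound $L_h\|A_j^{-1/2}\|$. Let $x_{j+1}$ be the first point at which
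\[
\|\nabla\Phi\|\le2^{-j}\|\nabla\Phi(x_j)\| .
\]
This point is reported a time $D$ later. The center then retraces its path to $x_{j+1}$ and waits there for a time $D$. The filters are set to their rest values, and the next phase begins.

\begin{proposition}\label{P4}
Under Assumptions~\ref{A1} and \ref{A2} and conditions \eqref{gains}, this procedure keeps $x(t)\in\Theta_+$ from any $x_1\in\Theta_+$. Moreover, $\|x(t)-\theta_\beta\|\le C\e^{-kt/n}$, where $C$ depends on the maps and on $x_1$.
\end{proposition}

\begin{proof}
Assume that $x_1\neq\theta_\beta$. By Theorem~\ref{T3}, every phase is safe and ends. Hence $x_j\to\theta_\beta$ and $A_j\to\nabla^2\Phi(\theta_\beta)$. The linearized modes of phase $j$ therefore tend to $p_K$ with $K=k/n$.

Every root of $p_K$ has real part less than $-K$. Indeed, by \eqref{gains}, a root with $\operatorname{Re}s\ge-K$ would satisfy $|s|<2K$. By Rouch\'e's theorem this disc contains exactly one root, which is then real. It satisfies $s=-K\e^{-sD}/(1+s/\omega_l)$, so it is negative and less than $-K$.

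Exponential stability persists under small perturbations. So there are $\lambda>k/n$ and $C$ such that, for large $j$,
\[
\|x(t)-\theta_\beta\|\le C\e^{-\lambda(t-T_j)}\|x_j-\theta_\beta\|
\]
during phase $j$, which starts at time $T_j$. Near $\theta_\beta$, the gradient norm is comparable to the distance. Thus phase $j$ lasts at most $(j\log2)/\lambda+C$, and it reduces the gradient norm by the factor $2^{-j}$. Summing over the phases gives $\log\|x(t)-\theta_\beta\|\le-\lambda t+O(\sqrt t)$.
\end{proof}

\section{A Case Study: The Quartic Source}\label{s6}

The objective in \cite{GO} is a quadratic with Hessian eigenvalues $1$ and $11$ plus a convex quartic. The gains there are $k=0.05$, $\omega_l=1$ and $\omega_r=0.1$, with $D=5$.

Without delay, Theorem~\ref{T1} shows that \eqref{model} is GAS for this map, although its Hessian is unbounded. With $D=5$, it certifies these gains for every map with condition number at most $4$. Theorem~\ref{T2} shows that some planar strongly convex map defeats them, and that retuning cannot remove this possibility.

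By contrast, \eqref{safe} with $\omega_l=0.2$, $\omega_r=2\times10^{-3}$ and $k=2\times10^{-5}$ converges for this map and for every other strongly convex map. The small gain reflects the constants in \eqref{gains}, which were not optimized. The barrier of the circular obstacle in \cite{GO} is not concave, so Theorem~\ref{T3}(ii) does not cover it.

\section{Conclusion}\label{s7}

For the averaged predictor-free Newton-based loop, the possibility of tuning without knowledge of a strongly convex map has been settled. All gains work without delay. Under a positive delay, suitable gains exist for one parameter and do not exist for two or more. With a bound on the condition number, $kD\kappa\le1$ is the exact criterion that is uniform in the dimension and the filters.

A scalar Riccati filter restores map-independent gains in every dimension. From rest, it also enforces a concave barrier with a known Lipschitz constant, and restarts make its asymptotic rate independent of the Hessian. Loops with predictors, parameter-rate limits and nonconcave barriers are not covered by these results.

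\begin{thebibliography}{99}\small
\bibitem{BB} A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195, 2022.
\bibitem{CvD} K. L. Cooke and P. van den Driessche. On zeroes of some transcendental equations. \emph{Funkcial. Ekvac.} 29, 1986.
\bibitem{GKN} A. Ghaffari, M. Krsti\'c and D. Ne\v{s}i\'c. Multivariable Newton-based extremum seeking. \emph{Automatica} 48, 2012.
\bibitem{GO} A. Ghaffari and T. R. Oliveira. Safe Newton-based extremum seeking for static maps with delayed output measurements. arXiv:2609.15537, 2026.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel. Averaging in infinite dimensions. \emph{J. Integral Equations Appl.} 2, 1990.
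\bibitem{JFY} A. Jbara, E. Fridman and X. Yang. Extremum seeking of static maps in the presence of unknown large time-varying delays. arXiv:2604.04754, 2026.
\bibitem{KW} M. Krsti\'c and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica} 36, 2000.
\bibitem{LZS} J. Li, Y. Zhu and H. Su. On delay-robustness of extremum seeking of nonlinear static maps with small disturbance. arXiv:2609.16523, 2026.
\bibitem{MM} Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. \emph{Proc. ICML}, 2020.
\bibitem{Mas} W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. \emph{Math. Program.} 99, 2004.
\bibitem{MKN} P. McNamee, M. Krsti\'c and Z. Nili Ahmadabadi. Extremum seeking is stable for scalar maps that are strictly but not strongly convex. arXiv:2405.12908, 2024.
\bibitem{MNK} P. McNamee, Z. Nili Ahmadabadi and M. Krsti\'c. Extremum seeking (ES) is practically stable whenever model-based ES is stable. arXiv:2507.15713, 2025.
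\bibitem{OK} T. R. Oliveira and M. Krsti\'c. Newton-based extremum seeking under actuator and sensor delays. \emph{IFAC-PapersOnLine} 48, 2015.
\bibitem{OKT} T. R. Oliveira, M. Krsti\'c and D. Tsubakino. Extremum seeking for static maps with delays. \emph{IEEE Trans. Automat. Control} 62, 2017.
\bibitem{SPO} P. C. S. Silva, P. C. Pellanda and T. R. Oliveira. Multivariable stochastic Newton-based extremum seeking with delays. arXiv:2502.00861, 2025.
\bibitem{WMN} Q. Wang, P. McNamee and Z. Nili Ahmadabadi. Logarithmic barrier functions for practically safe extremum seeking control. arXiv:2604.03138, 2026.
\bibitem{WKS} A. Williams, M. Krsti\'c and A. Scheinker. Semiglobal safety-filtered extremum seeking with unknown CBFs. \emph{IEEE Trans. Automat. Control} 70, 2025.
\end{thebibliography}

\end{document}
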